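# Conjugate gradient algorithms exact on cubics: sharp worst-case bounds under exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified secant condition makes the curvature estimate of a conjugate gradient algorithm exact on cubics. We determine what such exactness costs in the worst case. We consider strongly convex functions with Lipschitz gradient and large condition number $\kappa$, in at least three variables, with exact line search and without Powell or periodic restarts. The ordinary secant formula reduces the error by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ iterations. We construct a single function on which every algorithm whose Hessian / vector product is exact along cubic steps needs order $\kappa^{3/2}\ln(1/\varepsilon)$ iterations, whether or not negative parameters are truncated. One algorithm of this class attains that order. If only the denominator of the parameter is exact, as in Andrei's formula with the full secant correction, the best possible order is $\kappa^2\ln(1/\varepsilon)$. If this denominator is kept above a fraction $\theta$ of the secant curvature, the truncated algorithm has the exact order $(\kappa/\theta)\ln(1/\varepsilon)$, for $\theta$ between $1/\kappa$ and a small absolute constant.

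**MSC:** 90C25, 90C60, 65K05

**Keywords:** Unconstrained optimization, conjugate gradient method, modified secant condition, worst-case complexity, lower bounds

## 1. Introduction

We study the problem

$$\min\{f(x):x\in R^n\},\tag{1.1}$$

where $f$ belongs to the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and let $x^*$ be the minimizer. A conjugate gradient algorithm has the form

$$x_{k+1}=x_k+\alpha_kd_k,\tag{1.2}$$

$$d_{k+1}=-g_{k+1}+\beta_ks_k,\qquad d_0=-g_0,\tag{1.3}$$

with $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. We write $y_k=g_{k+1}-g_k$, $f_k=f(x_k)$ and $E_k=f_k-f(x^*)$. Throughout, the line search is exact, so that $g_{k+1}^Ts_k=0$.

Andrei [1] derives $\beta_k$ by matching (1.3) with the Newton direction. Under exact line search the result is the parameter of Daniel [3],

$$\beta_k=\frac{z_k^Tg_{k+1}}{z_k^Ts_k},\qquad z_k=\nabla^2f(x_{k+1})s_k.\tag{1.4}$$

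He then estimates $z_k$ from the modified secant condition of Zhang, Deng and Chen [12]. In our setting this gives

$$\beta_k=\frac{y_k^Tg_{k+1}}{y_k^Ts_k+\delta\eta_k},\qquad \eta_k=6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k.\tag{1.5}$$

The method of Yabe and Takano [11], with the correction taken along $s_k$, reduces to the same formula. For $\delta=0$ we recover the method of Hestenes and Stiefel [6], which here coincides with that of Polak, Ribière and Polyak. For $\delta=1$ the denominator gains one order of accuracy. This gain is the motivation in [1], whose convergence theorems restrict $\delta$ and leave open whether $\delta=1$ can be used.

There are two evident ways to go further. One can take $\delta=1$ and protect the denominator by a safeguard. One can also raise the accuracy of the numerator, by using more gradients on the search line or the Hessian itself. We show that full exactness on cubics worsens the worst-case order in both cases, and we find the best order that remains possible in each.

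The closest earlier results are the following. Das Gupta, Freund, Sun and Taylor [4] proved a bound of order $\kappa^2\ln(1/\varepsilon)$ for the Polak–Ribière–Polyak method. They also computed examples of up to four iterations on which it does no better than steepest descent. Kuruzov, Dorofeev and Gasnikov [7] proved a lower bound of order $\kappa\ln(1/\varepsilon)$ for exact minimization over the plane of the gradient and the previous step. The general lower bound of Nemirovsky and Yudin [8] has order $\sqrt\kappa\ln(1/\varepsilon)$. Our lower bounds exceed the order of steepest descent by a power of $\kappa$, and they hold for whole classes of formulae.

The skeleton of our example is a sequence of gradient steps cycling through three coordinates, as in [7, Lemma 4.5]. We insert into it long runs of tiny steps, which resemble the jamming described by Powell [9] for the Fletcher–Reeves method. Recovering a function from prescribed data is the technique of Taylor, Hendrickx and Glineur [10]. Since our data fill entire segments, we use the extension theorem of Azagra and Mudarra [2].

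Section 2 defines the two classes of algorithms, and section 3 proves the upper bounds. Section 4 constructs the example, from which section 5 derives the lower bounds. Section 6 compares the results and explains how they apply to the algorithm of [1].

## 2. Conjugate gradient algorithms exact on cubics

For $f\in\mathcal F_{\mu,L}$ let $z_k$ be the left derivative of $t\mapsto\nabla f(x_k+ts_k)$ at $t=1$, when it exists. This agrees with (1.4) for twice differentiable $f$. Strong monotonicity and cocoercivity of the gradient give

$$\mu\|s_k\|^2\le z_k^Ts_k,\qquad \|z_k\|^2\le Lz_k^Ts_k.\tag{2.1}$$

We call step $k$ *cubic* if $\nabla f(x_k+ts_k)$ is a polynomial of degree at most two in $t\in[0,1]$. Every cubic $\phi$ of one variable satisfies $\phi''(1)=6(\phi(0)-\phi(1))+2\phi'(0)+4\phi'(1)$. Hence on a cubic step

$$y_k^Ts_k+\eta_k=z_k^Ts_k.\tag{2.2}$$

A *rule* is any prescription for $\beta_k$. It may depend on all previous iterations and on $f$ itself.

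**Definition 2.1.** *A rule is cubic-exact if it returns $z_k^Tg_{k+1}/z_k^Ts_k$ on every cubic step with $y_k^Tg_{k+1}\ge0$ and $z_k^Tg_{k+1}\ge0$.*

**Definition 2.2.** *A rule is curvature-exact with threshold $\theta\in(0,1]$ if it returns $y_k^Tg_{k+1}/z_k^Ts_k$ on every cubic step with $y_k^Tg_{k+1}\ge0$ and $z_k^Ts_k\ge\theta y_k^Ts_k$.*

Nothing is required on the other steps. In particular, negative parameters may be truncated, as in Gilbert and Nocedal [5].

Formula (1.4) is cubic-exact. It remains so when $z_k$ is replaced by any difference formula, with fixed weights and fixed nodes $t\in[0,1]$, whose error on smooth functions is $o(\|s_k\|^2)$. Indeed, by Taylor expansion such a formula is exact for quadratics in $t$. Thus the definition covers every such formula of higher order than $y_k$, for example $g_k-4\nabla f(x_k+s_k/2)+3g_{k+1}$. The best order in this class will be attained by

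$$\beta_k=\begin{cases}\max\{z_k^Tg_{k+1},0\}/z_k^Ts_k,&\text{if }z_k\text{ exists and }y_k^Tg_{k+1}\ge0,\\0,&\text{otherwise.}\end{cases}\tag{2.3}$$

By (2.2), formula (1.5) with $\delta=1$ is curvature-exact with every threshold, and so is its truncation. A safeguard in the spirit of Zhang and Xu [13] gives

$$\beta_k=\frac{\max\{y_k^Tg_{k+1},0\}}{\max\{y_k^Ts_k+\eta_k,\ \theta y_k^Ts_k\}},\tag{2.4}$$

which is curvature-exact with threshold $\theta$. Since $z_k^Ts_k\ge y_k^Ts_k/\kappa$, the threshold $\theta=1/\kappa$ excludes no cubic step.

## 3. Convergence analysis

In this section $f\in\mathcal F_{\mu,L}$ and $n$ are arbitrary, and the algorithm stops if a gradient vanishes. Put

$$u_k=d_k/\|d_k\|,\qquad \xi_k=\|g_k\|/\|d_k\|\in(0,1],\qquad \zeta_k=y_k^Tg_{k+1}.$$

The standard inequalities for $\mathcal F_{\mu,L}$, together with $g_{k+1}^Ts_k=0$, give

$$2\mu E_k\le\|g_k\|^2\le2LE_k,\qquad \mu\|x_k-x^*\|^2\le2E_k,\tag{3.1}$$

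$$\|y_k\|^2\le2L(E_k-E_{k+1}),\qquad \mu\|s_k\|^2\le2(E_k-E_{k+1}),\tag{3.2}$$

$$\xi_k\|g_k\|=y_k^Tu_k\le\|y_k\|,\qquad \xi_{k+1}^{-2}=1+\frac{\beta_k^2\|s_k\|^2}{\|g_{k+1}\|^2}.\tag{3.3}$$

We begin with an elementary bound for $\delta=0$, which serves as the standard of comparison.

**Proposition 3.1.** *If $|\beta_k|\le|\zeta_k|/y_k^Ts_k$ for all $k$, then $E_N\le e^{-N/\kappa}E_0$.*

**Proof.** Assume $E_N>0$. Since $u_k\perp g_{k+1}$, (3.3) and Bessel's inequality give $\xi_{k+1}^{-2}\le\|y_k\|^2/(y_k^Tu_k)^2$. By (3.1)–(3.3),

$$1+2\ln\frac{\xi_k}{\xi_{k+1}}\le\frac{\xi_k^2}{\xi_{k+1}^2}\le\frac{\|y_k\|^2}{\|g_k\|^2}\le\kappa\Big(1-\frac{E_{k+1}}{E_k}\Big)\le\kappa\ln\frac{E_k}{E_{k+1}}.$$

Sum over $k<N$ and use $\xi_N\le1=\xi_0$. ■

For the other two bounds we control the total variation of the squared gradient norm. Write $\zeta_k^\pm=\max\{\pm\zeta_k,0\}$. In the rest of this section, sums without limits run over $i\le k<i+N$.

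**Lemma 3.1.** *Suppose that $\beta_k=0$ whenever $\zeta_k<0$. Let $E=E_i$ and $E_{i+N}\ge E/2>0$. Then $\mu E\le\|g_k\|^2\le2LE$ for $i\le k\le i+N$, and*

$$\sum_{k=i}^{i+N}\xi_k^2\|g_k\|^2\le2LE,\qquad \sum\zeta_k^+\le3LE,\qquad \sum\big|\|g_{k+1}\|^2-\|g_k\|^2\big|\le12LE.\tag{3.4}$$

**Proof.** The bounds on $\|g_k\|$ follow from (3.1). By (3.2), $\sum_{k=i}^{i+N}\|y_k\|^2\le2LE$, and (3.3) gives the first estimate in (3.4). Next,

$$2\zeta_k=\|g_{k+1}\|^2-\|g_k\|^2+\|y_k\|^2.\tag{3.5}$$

Therefore $2\sum\zeta_k\le2LE_{i+N}+2L(E-E_{i+N})=2LE$.

If $\zeta_k<0$, then $\xi_{k+1}=1$, so $\|g_{k+1}\|\le\|y_{k+1}\|$ and $|\zeta_k|\le\|y_k\|\|y_{k+1}\|$. Hence $\sum\zeta_k^-\le2LE$ and $\sum\zeta_k^+\le3LE$. The last estimate follows from (3.5). ■

**Theorem 3.1.** *For the rule (2.3), $E_{i+N}\ge E_i/2>0$ implies $N\le36\kappa^{3/2}$.*

**Proof.** If $\beta_k>0$, then (3.3), Bessel's inequality and (2.1) give $\xi_{k+1}^{-2}\le\|z_k\|^2/(z_k^Tu_k)^2\le\kappa$. Thus $\xi_k\ge\kappa^{-1/2}$ for all $k$. Since $\beta_k\ge0$,

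$$u_{k+1}=-\xi_{k+1}\frac{g_{k+1}}{\|g_{k+1}\|}+\sqrt{1-\xi_{k+1}^2}\;u_k.$$

Put $E=E_i$, $\varrho=\sqrt{2E/\mu}$ and $V_k=\|g_k\|\,u_k^T(x^*-x_k)$. Take the inner product of the last identity with $\|g_{k+1}\|(x^*-x_{k+1})$. We have

$$g_{k+1}^T(x_{k+1}-x^*)\ge E/2,\qquad \|x_{k+1}-x^*\|\le\varrho,\qquad 1-\sqrt{1-\xi_{k+1}^2}\le\xi_{k+1}^2.$$

It follows that

$$\tfrac12E\xi_{k+1}\le (V_{k+1}-V_k)+\|g_k\|\|s_k\|+\varrho\big|\|g_{k+1}\|-\|g_k\|\big|+\varrho\,\xi_{k+1}^2\|g_{k+1}\|.$$

We sum the four terms on the right over $k$. The first gives at most $2\varrho\sqrt{2LE}=4\sqrt\kappa E$. For the second, (3.2) and (3.3) yield

$$\|g_k\|\|s_k\|\le\sqrt\kappa\,\|y_k\|\|s_k\|\le2\kappa(E_k-E_{k+1}),$$

so its sum is at most $2\kappa E$. By Lemma 3.1 the last two sums are at most

$$\varrho\,\frac{12LE}{2\sqrt{\mu E}}=6\sqrt2\,\kappa E\qquad\text{and}\qquad\varrho\,\frac{2LE}{\sqrt{\mu E}}=2\sqrt2\,\kappa E.$$

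Hence $\frac12EN\kappa^{-1/2}\le18\kappa E$. ■

**Theorem 3.2.** *For the rule (2.4) with $0<\theta\le1$, $E_{i+N}\ge E_i/2>0$ implies $N\le10\kappa/\theta$.*

**Proof.** Put $E=E_i$. From (1.3) and (2.4),

$$\|d_{k+1}\|\le\|g_{k+1}\|+\frac{\zeta_k^+}{\theta\,y_k^Tu_k}.$$

Since $\|y_k\|\le\kappa\,y_k^Tu_k$, this gives $1/\xi_k\le1+\kappa/\theta$ for all $k$. Together with (3.3) and Lemma 3.1 it also gives

$$1+\ln\frac{\xi_k}{\xi_{k+1}}\le\frac{\xi_k}{\xi_{k+1}}\le\xi_k+\frac{\zeta_k^+}{\theta\|g_k\|\|g_{k+1}\|}\le\frac{1+\xi_k^2}2+\frac{\zeta_k^+}{\theta\mu E}.$$

By Lemma 3.1, $\sum\xi_k^2\le2\kappa$. Summing, we get $N-\kappa/\theta\le N/2+\kappa+3\kappa/\theta$. ■

## 4. Construction of the example

We prescribe function values and gradients along a polygonal path in $R^3$. The path consists of similar cycles, each made of one steepest descent step and $m+1$ short steps. The curvature almost vanishes at the end of every step except the last. This makes the next direction almost parallel to the current one, and the next step short. The last step produces $\beta_k=0$ and so starts a new cycle.

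Let $\tau>0$ be a sufficiently small absolute constant, $0<\nu\le\tau^8$ and $q=1-\nu$. All constants in $O(\cdot)$ are absolute and independent of $\tau$. We treat two cases together:

$$\text{Case A: }\ m=\lfloor\tau^2/\sqrt\nu\rfloor;\qquad\text{Case B: }\ m=\lfloor\tau^2/\max\{\nu,\theta\}\rfloor,\quad 0<\theta\le\tau^8.\tag{4.1}$$

In both cases $m\ge1/\tau$. Put $M=m+2$ and $\mathbf 1=(1,1,1)^T$, and let $Q$ be the cyclic permutation matrix with $Qe_1=e_2$, $Qe_2=e_3$, $Qe_3=e_1$.

**Gradients and directions.** Define

$$a=(1,0,-2\tau)^T,\qquad v=(1,2\tau,-1-2\tau)^T,\qquad a'=qQa+\tau v.$$

Then $v\perp Qa$, $v\perp\mathbf 1$ and $a^Ta'=-\tau+O(\tau^2)$. So the segment $[a,a']$ contains a point $g_1$ orthogonal to $a$, and $a'-g_1=(\tau+O(\tau^2))(a'-a)$.

Set $g_0=a$, let $g_1,\dots,g_{m+1}=a'$ be equally spaced, and set $g_M=qQa$. All of $g_1,\dots,g_M$ equal $e_2+O(\tau)$.

For $0\le k\le m+1$ put $y_k=g_{k+1}-g_k$, and let $u_k$ be the unit vector in the direction of

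$$-a+\frac{a^Tg_{k+1}}{a'^Tg_{k+1}}\,a'.$$

Then $u_k\perp g_{k+1}$ and $u_k=-e_1+O(\tau)$. The quantities $c_k=y_k^Tu_k$ and $w_k=y_k/c_k$ satisfy

$$c_0=\|a\|,\qquad c_k=(1+O(\tau))\frac\tau m\quad(1\le k\le m),\qquad c_{m+1}=(1+O(\tau))\tau,\tag{4.2}$$

$$w_k=e_2-e_1+O(\tau)\quad(k\le m),\qquad w_{m+1}=e_3-e_1+O(\tau),\qquad \mathbf 1^Tw_k=O(\nu).\tag{4.3}$$

The last estimate uses $\mathbf 1^T(a'-a)=-\nu\mathbf 1^Ta$ and $y_{m+1}=-\tau v$. Moreover,

$$y_k^Tg_{k+1}=(1+O(\tau))c_k\quad(k\le m),\qquad y_{m+1}^Tg_M=0.\tag{4.4}$$

For $k\le m$ the vectors $g_{k+1},u_k$ form an orthogonal basis of the plane spanned by $a$ and $a'$. This plane contains $u_{k+1}$, and $u_{k+1}^Tg_{k+1}=-c_{k+1}$. Therefore

$$u_{k+1}\ \text{ is a positive multiple of }\ -g_{k+1}+\psi_ku_k,\tag{4.5}$$

where

$$\psi_k=\frac{\|g_{k+1}\|^2u_{k+1}^Tu_k}{c_{k+1}}=\frac{1+O(\tau)}{c_{k+1}}.$$

With $u_M=Qu_0$ and $\psi_{m+1}=0$, (4.5) also holds for $k=m+1$. The steps are

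$$s_0=c_0u_0=-a,\qquad s_k=\omega c_ku_k\quad(1\le k\le m+1),$$

where $\omega\in[1,3]$ is chosen in Lemma 4.1.

**The gradient along a step.** At $x=x_k+ts_k$, $0\le t\le1$, we prescribe

$$G(x)=g_k+\pi_k(t)y_k-t(1-t)b_k,\qquad \pi_k(t)=2t-t^2-r_kt(1-t).\tag{4.6}$$

Its derivative at $t=1$ is $z_k=r_ky_k+b_k$. We take $r_{m+1}=1$ and $b_{m+1}=0$. For $k\le m$ the choice depends on the case.

In Case A, $r_k=\nu$, and $b_k$ solves

$$b_k^Tu_k=0,\qquad b_k^T\mathbf 1=0,\qquad b_k^Tg_{k+1}=\nu(\psi_kc_k-y_k^Tg_{k+1}).$$

The vectors $u_k,\mathbf 1,g_{k+1}$ are within $O(\tau)$ of the basis $-e_1,\mathbf 1,e_2$. Hence $\|b_k\|=O(\nu c_km/\tau)$.

In Case B, $b_k=0$ and $r_k=y_k^Tg_{k+1}/(\psi_kc_k)=(1+O(\tau))c_{k+1}$. By (4.1) and (4.2), $r_k\ge\max\{\nu,\theta\}$.

These choices give, for $0\le k\le m+1$,

$$\frac{z_k^Tg_{k+1}}{z_k^Tu_k}=\psi_k\ \text{ in Case A},\qquad \frac{y_k^Tg_{k+1}}{z_k^Tu_k}=\psi_k\ \text{ in Case B}.\tag{4.7}$$

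In both cases

$$\nu\le r_k\le1,\qquad r_0=O(\tau^2),\qquad \|b_k\|=O(\tau\sqrt\nu\,c_k),\qquad b_k\perp s_k,\quad b_k\perp\mathbf 1.\tag{4.8}$$

The function $\pi_k$ is concave, with $\pi_k(0)=0$, $\pi_k(1)=1$, $\pi_k(t)\ge t$ and $\nu\le\pi_k'\le2$. Integrating $G$ along the step, we prescribe the values

$$F(x)=f_k-y_k^Ts_k\int_0^t(1-\pi_k),\qquad f_k-f_{k+1}=\frac{2+r_k}6\,y_k^Ts_k.\tag{4.9}$$

**Closing the cycle.** Let $S=\sum_{k=0}^{m+1}s_k$, and let $\Delta$ be the sum of the $M$ decreases in (4.9). Put

$$x_0=-(I-qQ)^{-1}S,\qquad f_0=\frac{\Delta}{1-q^2},\qquad x_{k+1}=x_k+s_k.$$

Then $(x_M,g_M,f_M)=(qQx_0,\,qQg_0,\,q^2f_0)$. Call the path from $x_0$ to $x_M$ the cycle $\Gamma_0$. The powers of the map

$$(x,G,F)\mapsto(qQx,\;qQG,\;q^2F)\tag{4.10}$$

produce cycles $\Gamma_j$, $j\in\mathbb Z$. They join into one path $\Gamma$, along which $dF=G^Tdx$. Until the end of this section, a point of $\Gamma$ is identified with its parameters $(k,t)$.

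Since $Q$ is a rotation through $120^\circ$ about $\mathbf 1$,

$$(I-qQ)^{-1}=\frac{\mathbf 1\mathbf 1^T}{3\nu}+O(1).\tag{4.11}$$

Also $\Delta=1/3+O(\tau^2)$, by (4.2) and (4.8). Hence on $\Gamma_{-1}\cup\Gamma_0\cup\Gamma_1$

$$x=O(1/\nu)\,\mathbf 1+O(1),\qquad G(x)=O(1),\qquad F(x)=\frac{1+O(\tau)}{6\nu}.\tag{4.12}$$

**Lemma 4.1.** *There is an $\omega=2+O(\tau)$ for which $\Phi(x)=G(x)^Tx-2F(x)$ satisfies $|\Phi|\le1/10$ on $\Gamma_0$.*

**Proof.** By (4.2), $-\mathbf 1^TS=1-2\tau+2\omega\tau+O(\tau^2)$. So (4.11) gives, uniformly in $\omega\in[1,3]$,

$$\nu\Phi(x_0)=-\tfrac13(\mathbf 1^Ta)(\mathbf 1^TS)-\Delta+O(\nu)=\tfrac23(\omega-2)\tau+O(\tau^2).$$

By continuity, $\Phi(x_0)=0$ for some $\omega=2+O(\tau)$. Then also $\Phi(x_M)=0$.

Along the path, $d\Phi=x^TdG-G^Tdx$. By (4.3), (4.8) and (4.12), the derivative of $\Phi$ with respect to arc length is $O(1)$. The short steps have total length $O(\tau)$, so $\Phi=O(\tau)$ on them.

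On the first step, (4.6) and (4.9) give

$$\Phi=\pi_0(t)\,y_0^Tx_0-t(1-t)^2+\tfrac23\big(1-(1-t)^3\big)+O(\tau).$$

Taking $t=1$ shows that $y_0^Tx_0=-2/3+O(\tau)$. Therefore $\Phi=-\frac13t(1-t)^2+O(\tau)$, and $\frac13t(1-t)^2\le4/81$. ■

**Interpolation inequalities.** Fix this $\omega$, and for $x,x'\in\Gamma$ define

$$D(x,x')=F(x)-F(x')-G(x')^T(x-x').$$

Let $G^0$ and $D^0$ be obtained by omitting the terms with $b_k$. Since $b_k\perp s_k$, we still have $dF=(G^0)^Tdx$. In terms of arc length $\sigma$,

$$dG^0=h\,w_k\,d\sigma,$$

where $h=\pi_k'$ on the first step of a cycle and $h=\pi_k'/\omega$ on the others. Thus $\nu/3\le h\le2$. We call $\int h\,d\sigma$ the *mass* of an arc. Step $k$ has mass $c_k$.

**Lemma 4.2.** *Let $x,x'$ lie in the same cycle or in consecutive cycles, and let the arc between them have length $\ell$ and mass $P$. Then $D(x,x')\ge c(\nu\ell^2+P^2)$ for an absolute constant $c>0$.*

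**Proof.** Both sides scale in the same way under (4.10), so it suffices to consider $\Gamma_0$ and $\Gamma_1$. We first prove the bound for $D^0$.

*(i) One cycle.* Within a cycle, $w_k^Tu_l=1+O(\tau)$ for all $k,l$. If $x$ has arc parameter $\sigma_x$, integrating twice over the arc gives, for either order of the two points,

$$D^0(x,x')=(1+O(\tau))\int h(\sigma)\,|\sigma-\sigma_x|\,d\sigma.\tag{4.13}$$

The integral is at least $\nu\ell^2/6$ because $h\ge\nu/3$. It is at least $P^2/4$ because $0\le h\le2$.

*(ii) Consecutive cycles.* Let $x'\in\Gamma_0$, $x\in\Gamma_1$ and $\bar x=x_M$. Let $\ell_1,P_1$ refer to the arc from $x'$ to $\bar x$, and $\ell_2,P_2$ to the arc from $\bar x$ to $x$. We have

$$D^0(x,x')=D^0(x,\bar x)+D^0(\bar x,x')+\big(G^0(\bar x)-G^0(x')\big)^T(x-\bar x).\tag{4.14}$$

The unit tangents on $\Gamma_1$ are $-e_2+O(\tau)$. By (4.3), the last term is at least $-(1+O(\tau))P_1\ell_2$.

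Every arc of $\Gamma_0$ ending at $\bar x$ has mass at most $1+O(\tau)$ times its length. Indeed, $h\le2/\omega$ on the short steps, and $1-\pi_0(t)\le1-t$ on the first step. Hence (4.13) gives

$$D^0(\bar x,x')\ge\big(\tfrac12-O(\tau)\big)P_1^2.$$

Next, $\int_0^t\pi_0\ge\frac23(1-r_0)t^2$, and the first step makes up a fraction $1-O(\tau)$ of the length of $\Gamma_1$. Hence (4.13) also gives

$$D^0(x,\bar x)\ge\big(\tfrac23-O(\tau)\big)\ell_2^2.$$

Now $P_1\ell_2\le\frac{\sqrt3}2\big(\frac12P_1^2+\frac23\ell_2^2\big)$ and $\sqrt3/2<0.9$. Therefore $D^0(x,x')$ is at least one tenth of the sum of the first two terms in (4.14), and (i) applies to these terms.

For the opposite order,

$$D^0(x',x)=D^0(x',\bar x)+D^0(\bar x,x)+\big(G^0(x)-G^0(\bar x)\big)^T(\bar x-x').\tag{4.15}$$

The tangents on $\Gamma_0$ are $-e_1+O(\tau)$. On $\Gamma_1$ we have $w_k=e_3-e_2+O(\tau)$, except on the last step. That step has mass $O(\tau)$ and is reached only if $P_2\ge1/2$. So the last term of (4.15) is $O(\tau\ell_1P_2)$.

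We claim that $\ell_1=O(P_1/\sqrt\tau)$. If $x'$ is on the last step of $\Gamma_0$, then $\ell_1=\omega P_1$. If it is on another short step, then $\ell_1=O(\tau)$ and $P_1\ge\tau/2$. If $x'=x_0+ts_0$, then $\ell_1\le2(1-t)+O(\tau)$ and

$$P_1\ge\tau/2+(1-t)^2\ge\sqrt{2\tau}\,(1-t).$$

This proves the claim. The last term of (4.15) is thus $O(\sqrt\tau P_1P_2)$, and by (i) the first two terms absorb it.

*(iii) The terms with $b_k$.* For either order of the points, write $x'=x_k+ts_k$. Then

$$D(x,x')-D^0(x,x')=t(1-t)\,b_k^T(x-x').$$

This vanishes if $x$ lies on step $k$. If $x$ precedes that step, then $tc_k\le P$ and $\|x-x'\|\le\ell$.

If $x$ follows that step, then $(1-t)c_k\le\ell$ and $b_k^T(x-x')=b_k^T(x-x_{k+1})$. Moreover $\|x-x_{k+1}\|\le3P$, because $\pi_l(t)\ge t$ and $\|s_l\|\le3c_l$ on every step.

By (4.8), the difference is in all cases $O(\tau\sqrt\nu\,\ell P)=O(\tau)(\nu\ell^2+P^2)$. It is absorbed for small $\tau$. ■

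**Proposition 4.1.** *There is an absolute constant $c_*\in(0,1)$ such that for all $x,x'\in\Gamma$*

$$D(x,x')\ge c_*\big(\nu\|x-x'\|^2+\|G(x)-G(x')\|^2\big).\tag{4.16}$$

**Proof.** For the pairs in Lemma 4.2 this follows from $\|x-x'\|\le\ell$ and $\|G(x)-G(x')\|\le2P+\sqrt\nu\,\ell$.

The inequality is invariant under (4.10), and $Q^3=I$. So any other pair can be taken in the form $(\lambda x,x')$, where $x'\in\Gamma_0$, $x\in\Gamma_{-1}\cup\Gamma_0\cup\Gamma_1$ and $\lambda=q^{3j}$ with an integer $j\ne0$. Since $G(\lambda x)=\lambda G(x)$ and $F(\lambda x)=\lambda^2F(x)$,

$$D(\lambda x,x')=\lambda D(x,x')+W+(\lambda-1)\big(F(x)-F(x')-\Phi(x')\big),\tag{4.17}$$

where $W=(\lambda-1)^2F(x)$.

By (4.12), $|\lambda-1|F(x)\ge(1-q^3)F(x)\ge2/5$. Lemma 4.1 therefore gives $|(\lambda-1)\Phi(x')|\le W/4$.

By concavity, $1-\pi_k\le\pi_k'$. So $|dF|\le\|s_k\|h\,d\sigma$, and $|F(x)-F(x')|\le2P$, where $P=O(1)$ is the mass between $x$ and $x'$. If $\lambda<1/2$, then $2|\lambda-1|P\le W/4$ by (4.12). If $\lambda\ge1/2$, then (4.12) and Lemma 4.2 give

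$$2|\lambda-1|P\le\frac W4+\frac{4P^2}{F(x)}\le\frac W4+\frac\lambda2D(x,x').$$

In both cases (4.17) yields

$$D(\lambda x,x')\ge\tfrac12\big(\lambda D(x,x')+W\big).$$

Finally, (4.12) gives

$$\|\lambda x-x'\|\le\min\{1,\lambda\}\|x-x'\|+O(|\lambda-1|/\nu),$$

$$\|\lambda G(x)-G(x')\|\le\min\{1,\lambda\}\|G(x)-G(x')\|+O(|\lambda-1|).$$

Since $\min\{1,\lambda\}^2\le\lambda$ and $(\lambda-1)^2/\nu=O(W)$, we obtain (4.16). ■

If two parameter values give the same point of $R^3$, then $D(x,x')+D(x',x)=0$. By (4.16), their gradients and their values agree. Thus $F$ and $G$ are functions on the set $\Gamma$.

## 5. Lower bounds

Azagra and Mudarra [2, Theorem 1.3] proved the following result.

**Lemma 5.1.** *Let $X\subset R^n$ be any set and $K>0$. Suppose that $F:X\to R$ and $G:X\to R^n$ satisfy*

$$F(x)-F(x')-G(x')^T(x-x')\ge\frac1{2K}\|G(x)-G(x')\|^2\qquad(x,x'\in X).\tag{5.1}$$

*Then some convex function on $R^n$ with $K$-Lipschitz gradient has values $F$ and gradients $G$ on $X$.* ■

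**Theorem 5.1.** *There are absolute constants $\kappa_0,\theta_0,C>0$, with $\kappa_0\theta_0\ge1$, such that the following holds for $n\ge3$ and $\kappa=L/\mu\ge\kappa_0$.*

*(a) There are $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^*$ for which all cubic-exact rules, with exact line search, generate the same iterates, and*

$$E_k\ge\tfrac12\exp\big(-Ck/\kappa^{3/2}\big)E_0\qquad\text{for all }k\ge0.$$

*(b) For each $\theta\in[1/\kappa,\theta_0]$ there are $f\in\mathcal F_{\mu,L}$ and $x_0\ne x^*$ for which all curvature-exact rules with threshold $\theta$, with exact line search, generate the same iterates, and*

$$E_k\ge\tfrac12\exp\big(-C\theta k/\kappa\big)E_0\qquad\text{for all }k\ge0.$$

**Proof.** We may take $n=3$, since additional variables can enter through a separate quadratic and start at its minimizer. Multiplying $f$ by a positive constant does not affect the argument below. So we may also take $L=2/c_*$ and $\mu=c_*\nu$, where $\nu=2/(c_*^2\kappa)$. Put $\theta_0=\tau^8$ and $\kappa_0=2/(c_*^2\tau^8)$. We use Case A for (a) and Case B for (b).

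By (4.16), the data $F(x)-\frac\mu2\|x\|^2$ and $G(x)-\mu x$ satisfy (5.1) on $\Gamma$ with $K=1/c_*$. Indeed,

$$D(x,x')-\tfrac\mu2\|x-x'\|^2\ge c_*\|G(x)-G(x')\|^2+\tfrac\mu2\|x-x'\|^2\ge\tfrac{c_*}2\|G(x)-G(x')-\mu(x-x')\|^2.$$

Extend these data by Lemma 5.1 and add $\frac\mu2\|x\|^2$. We obtain $f\in\mathcal F_{\mu,L}$ with $f=F$ and $\nabla f=G$ on $\Gamma$. As $k\to\infty$, the triple $(x_k,g_k,f_k)$ tends to zero. Hence $x^*=0$ and $f(x^*)=0$.

We show by induction that the algorithm follows $\Gamma$. We have $d_0=-g_0=s_0$. Suppose that $d_k$ is a positive multiple of $s_k$. Since $g_{k+1}^Ts_k=0$, the exact line search returns $x_{k+1}$.

This step is cubic by (4.6), and $y_k^Tg_{k+1}\ge0$ by (4.4). In Case A, $z_k^Tg_{k+1}\ge0$ by (4.7). In Case B, $z_k^Ts_k=r_ky_k^Ts_k\ge\theta y_k^Ts_k$. So the relevant definition determines $\beta_k$, and (4.7) gives $\beta_ks_k=\psi_ku_k$. By (4.5), $d_{k+1}$ is a positive multiple of $s_{k+1}$. The map (4.10) carries this argument from the first cycle to all later ones.

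Thus $E_{jM}=q^{2j}E_0$, and by monotonicity

$$E_k\ge q^{2(k/M+1)}E_0\ge\tfrac12e^{-3\nu k/M}E_0.$$

In Case A, $\nu/M\le\nu^{3/2}/\tau^2$. In Case B, $\nu/M\le\nu\max\{\nu,\theta\}/\tau^2$, and $\nu\le2\theta/c_*^2$. Since $\tau$ and $c_*$ are absolute constants, both estimates follow. ■

The function in Theorem 5.1 is not twice differentiable. For the explicit formulae of sections 1 and 2, smoothness does not improve the worst case.

**Corollary 5.1.** *For each $N$, the function in Theorem 5.1 can be replaced by a $C^\infty$ function in $\mathcal F_{\mu/2,2L}$ on which the same estimate holds for $k\le N$. This applies in case (a) to (1.4), its truncation and (2.3). In case (b) it applies to (1.5) with $\delta=1$, its truncation and (2.4).*

**Proof.** Put $\tilde z_k=z_k-\mu s_k$. Cocoercivity applied to $f-\frac\mu2\|\cdot\|^2$ gives $\|\tilde z_k\|^2\le(L-\mu)\tilde z_k^Ts_k$. Define

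$$H_{k+1}=\mu I+\frac{\tilde z_k\tilde z_k^T}{\tilde z_k^Ts_k},$$

omitting the last term if $\tilde z_k=0$. This matrix has its spectrum in $[\mu,L]$, and $H_{k+1}s_k=z_k$. At $x_0$ and $x^*$ use the matrix $\mu I$.

Around each of the distinct points $x_0,\dots,x_N,x^*$ take a small ball. On it prescribe the quadratic with the value and gradient of $f$ at the center and with the Hessian just chosen. Subtract $\frac\mu4\|x\|^2$ from these data.

Inequality (5.1) with $K=3L/2$ then holds within each ball. It holds strictly between different centers, because $f-\frac\mu4\|\cdot\|^2$ is strictly convex with $L$-Lipschitz gradient. So it holds on the union of sufficiently small balls, even if each quadratic is shifted by a sufficiently small constant.

Extend by Lemma 5.1, add back $\frac\mu4\|x\|^2$, and convolve with a radial mollifier of smaller radius. The result is a $C^\infty$ function in $\mathcal F_{\mu/2,2L}$. Near each center the convolution only adds a constant, which depends on the Hessian and tends to zero with the radius of the mollifier. We cancel these constants by the shifts.

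The minimizer, the minimum value and all quantities used by the listed formulae are now unchanged. Hence so are $x_0,\dots,x_N$. ■

## 6. Comparisons

The table gives the worst-case number of iterations needed for $E_k\le\varepsilon E_0$, divided by $\ln(1/\varepsilon)$. It assumes exact line search, $n\ge3$, $\kappa\ge\kappa_0$ and $0<\varepsilon\le1/4$.

| Rule | Order | Upper bound given by |
|---|---|---|
| Ordinary secant formula, $\delta=0$ | $O(\kappa)$ | Proposition 3.1 |
| Best cubic-exact rule | $\Theta(\kappa^{3/2})$ | (2.3), Theorem 3.1 |
| Best curvature-exact rule with threshold $\theta\in[1/\kappa,\theta_0]$ | $\Theta(\kappa/\theta)$ | (2.4), Theorem 3.2 |
| The same with no cubic step excluded, $\theta=1/\kappa$ | $\Theta(\kappa^2)$ | (2.4), Theorem 3.2 |

**Wolfe line search and acceleration.** In our examples $g_k^Td_k=-\|g_k\|^2$, and (4.9) gives $f_{k+1}-f_k\le\frac13g_k^Ts_k$. So the sufficient descent condition holds. Every step also satisfies the strong Wolfe conditions for any sufficient decrease constant $\rho\le1/3$. The acceleration factor of [1] equals one after an exact step.

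Therefore the lower bounds also apply to the worst case over such Wolfe line searches, with or without acceleration. The bound is $\kappa^{3/2}$ for formula (2.1) of [1], and $\kappa^2$ for formulae (2.6) and (3.16) of [1] with $\delta=1$.

**Switching on short steps.** The algorithm ACGMSEC of [1] sets $\delta=1$ only when $\|s_k\|$ is below a given threshold. No positive threshold avoids the example. Replacing $f(x)$ by $\gamma^2f(x/\gamma)$ preserves $\mu$ and $L$ and multiplies all steps by $\gamma$.

**What avoids the lower bounds.** The theorems concern the iteration analyzed in section 3 of [1], which has no restart test. The full algorithm ACGMSEC also restarts when $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$, following Powell [9].

Under exact line search this test gives the order $O(\kappa)$ for every rule. If it does not trigger a restart, then $\|y_k\|\ge\|g_k\|$. If it does, then $\|y_{k+1}\|\ge\|g_{k+1}\|$. By (3.1) and (3.2), one of the two iterations reduces the error by at least the factor $1-1/\kappa$.

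A fixed safeguard such as $\theta=1/2$ also gives the order $O(\kappa)$, by Theorem 3.2. Both devices sometimes discard a curvature value that is exactly correct.

## 7. Conclusion

For unrestarted conjugate gradient algorithms with exact line search, in three or more variables, exactness on cubics is incompatible with the worst-case order $\kappa$ of the ordinary secant formula. Correcting only the denominator, as the modified secant condition does, gives at best the order $\kappa^2$. Correcting the whole Hessian / vector product gives at best $\kappa^{3/2}$, however accurately the product is computed. Both orders are attained by explicit truncated formulae. These are worst-case results over a class of functions, and they do not describe the asymptotic rate on a fixed smooth function.

## References

1. N. Andrei, *Accelerated conjugate gradient algorithm with modified secant condition for unconstrained optimization.* Manuscript, Research Institute for Informatics, Bucharest, March 3, 2008.
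2. D. Azagra and C. Mudarra, *An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces.* J. Math. Anal. Appl., 446 (2017), pp. 1167-1182. Theorem number as in arXiv:1603.00241.
3. J.W. Daniel, *The conjugate gradient method for linear and nonlinear operator equations.* SIAM J. Numer. Anal., 4 (1967), pp. 10-26.
4. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses.* arXiv:2301.01530.
5. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization.* SIAM J. Optim., 2 (1992), pp. 21-42.
6. M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems.* J. Research Nat. Bur. Standards, 49 (1952), pp. 409-436.
7. I. Kuruzov, I. Dorofeev and A. Gasnikov, *Forgetting matters: when subspace optimization accelerates without the strong convexity parameter.* arXiv:2611.00727.
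8. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
9. M.J.D. Powell, *Restart procedures for the conjugate gradient method.* Math. Programming, 12 (1977), pp. 241-254.
10. A.B. Taylor, J.M. Hendrickx and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods.* Math. Programming, 161 (2017), pp. 307-345.
11. H. Yabe and M. Takano, *Global convergence properties of nonlinear conjugate gradient methods with modified secant condition.* Comput. Optim. Appl., 28 (2004), pp. 203-225.
12. J.Z. Zhang, N.Y. Deng and L.H. Chen, *New quasi-Newton equation and related methods for unconstrained optimization.* J. Optim. Theory Appl., 102 (1999), pp. 147-167.
13. J.Z. Zhang and C.X. Xu, *Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations.* J. Comput. Appl. Math., 137 (2001), pp. 269-278.
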